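# Distributed Rumor Blocking When Users Skip Active Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the peer-to-peer independent cascade model of Tong, Wu and Du, non-cooperative agents protect at least half as many users from a rumor as an optimal planner. That model assumes that users spend time contacting neighbors who are already active. We determine what remains of the guarantee when such neighbors are skipped, on directed $n$-node networks with unit propagation probabilities and out-degree at most a constant $\Delta\ge2$. For any fixed number $k\ge2$ of agents with one seed each, the price of anarchy of the rumor-aware game is

$$n\cdot\exp\!\Big(-(1+o(1))\sqrt{2\lambda\ln n}\Big),\qquad \lambda=\ln\frac{(\Delta+1)^2}{(\Delta-1)(\Delta+3)}.$$

The lower bound comes from a network in which two seeds protect $n-o(n)$ users, while any one seed protects $n^{o(1)}$. Unless NP has quasi-polynomial algorithms, the same expression is the best polynomial-time approximation ratio for centralized rumor blocking on this class of networks. If each link reveals the neighbor's state only with a fixed probability $q>0$, however small, the price of anarchy is still $n\exp(-\Theta(\sqrt{\ln n}))$.

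## I. Introduction

A rumor in a social network is often contested by several independent parties, each starting a correction from users of its choice. Tong, Wu and Du [1] studied this situation in the peer-to-peer independent cascade (PIC) model, where an active user contacts one neighbor per step. They proved that the number of protected users is monotone and submodular. They deduced that the Nash equilibria of their two games, the rumor-aware and the rumor-oblivious game, are within a factor 2 of the optimum.

These results depend on the activation order: a user may waste a step on a neighbor who is already active. Fact 3 of [1] gives a small example in which monotonicity fails once users contact only inactive neighbors, and the analysis of such settings is left open there. Loss of monotonicity does not by itself rule out a constant guarantee. When degrees are bounded, skipping changes each delay by at most a constant factor, so one might expect a guarantee that depends only on the degree.

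We show that no such guarantee exists, and we find the one that does hold. It has the form $n/\exp(\Theta(\sqrt{\ln n}))$ for the following reason. A seed placed at depth $h$ of an optimal cascade has a head start of about $h$ steps. Even if it spreads slowly and accelerates the rumor, it stays ahead until the depth has grown by a constant factor. If no single seed protects more than $M$ users, the optimal cascade therefore has $O(\log M)$ such scales and grows by a factor of at most $M$ in each. Our main construction shows that this growth can occur.

**Contribution.** All results concern directed networks with bounded out-degree and unit propagation probabilities. The games have a fixed number $k\ge2$ of agents, each choosing any one node that is not a rumor seed.

- We construct networks on which both games lose a factor $n\exp(-O(\sqrt{\ln n}))$ as soon as links reveal states with any fixed positive probability. This loss is suffered by best-response play from the empty profile in the rumor-aware game, and by every equilibrium of the rumor-oblivious game.
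- We prove upper bounds of the same form. When active neighbors are always skipped, the two bounds for the rumor-aware game agree in the leading constant of the exponent.
- In the same case, we show that this ratio is also the approximability threshold of centralized rumor blocking, unless NP has quasi-polynomial algorithms.

**Organization.** Sec. II reviews earlier work and Sec. III defines the model. Sec. IV analyzes the games, Sec. V treats the centralized problem, and Sec. VI lists open questions. The lemmas are proved in the Appendix.

## II. Related Work

The constant guarantees in this area come mainly from submodularity. Kempe *et al.* [2] establish it for one cascade, Bharathi *et al.* [3] for competing cascades, and Budak *et al.* [4] for certain rumor blocking models. The factor 2 of [1] follows from Vetta's theorem on valid utility systems [5]. We use the games of [1] and its device of fixing all contact orders in advance.

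Known negative results use other features of the diffusion. Goyal and Kearns [6] obtain an unbounded price of anarchy from slightly convex adoption functions. Like them, we use a separate part of the network to draw the agents away from the optimum. Schoenebeck and Tao [7] prove inapproximability for almost submodular local influence. Tong *et al.* [8], [9] prove hardness from node-dependent rules for resolving simultaneous arrivals. In our networks, one contact always suffices for adoption, all cascades follow the same rule, and ties play no role.

Ghaffari and Newport [10] study the rule of contacting a random uninformed neighbor under the name *productive PUSH*, and bound the spreading time of a single message. For rumor blocking under this order, the closest result we know is Fact 3 of [1], which gives no bound on equilibria or on approximability.

## III. Model

### A. Influence Diffusion

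**Definition 1 ($\Delta$-network).** A $\Delta$-network is a directed graph $G=(V,E)$ with $n$ nodes, out-degree at most $\Delta$ and propagation probability 1 on every edge, together with a set $a_r\subsetneq V$ of rumor seeds.

**Definition 2 (Realization).** Let $q\in[0,1]$. A realization gives each node a uniformly random list of its out-neighbors and makes each edge *visible* with probability $q$. All choices are independent.

**Definition 3 (Activation Order).** Seeds are active at step 0. At step $t\ge1$, every node $u$ that was active after step $t-1$ resumes reading its list. It discards an entry $v$ if $(u,v)$ is visible and $v$ was active after step $t-1$. It contacts the first entry that it does not discard, if there is one, and stops for this step. An inactive node that is contacted joins the cascade of the node contacting it.

As in [1], ties are resolved by a fixed priority in which the rumor is highest. The case $q=0$ is the PIC model. For $q=1$, a node contacts a uniformly random inactive out-neighbor, because all entries already read are active and the others are in random order. This is the order of Fact 3 in [1]. We introduce the intermediate values of $q$ to test small departures from the PIC model.

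Let $t(v)\le\infty$ be the activation time of $v$. Let $w^+(u,v)$ be the position of $v$ in the list of $u$, and let $w^-(u,v)$ be one plus the number of invisible entries before $v$. For all seed sets and every edge,

$$t(v)\le t(u)+w^+(u,v).\tag{1}$$

### B. The Games

Each of $k$ agents chooses one seed in $V\setminus a_r$ for its own positive cascade. A node is *positive* if it joins one of these cascades. The *social utility* $\gamma$ is the expected number of nodes that are not rumor-active. It depends only on the set $X$ of positive seeds.

Let $U=\gamma(\emptyset)$ be the number of nodes unreachable from $a_r$. Every other node is eventually active, so

$$\max\{U,|X|\}\le\gamma(X)\le U+\mathbb E[\text{number of positive nodes}].\tag{2}$$

In the *rumor-aware game*, an agent's utility is its marginal contribution to $\gamma$. In the *rumor-oblivious game*, agent $i$ receives the expected size $\sigma_i$ of its own cascade. The *Simple Game* of [1] starts from the empty profile and lets rumor-aware agents play best responses in turn. *Greedy* repeatedly adds the seed of largest marginal gain.

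The *price of anarchy* is the largest ratio of the optimal social utility to that of a pure or mixed Nash equilibrium, over all $\Delta$-networks with $n$ nodes.

## IV. A Game-Theoretical Analysis

### A. Notations and Main Results

Throughout, $\Delta\ge2$, $q\in(0,1]$ and $\delta\in(0,1)$ are fixed, and $n$ is sufficiently large. In this section $k\ge2$ is also fixed. Put

$$\mu_q=\frac{\Delta+1}{\Delta+1-q(\Delta-1)},\qquad F(x)=\exp\sqrt{2\ln\frac{x}{x-1}\cdot\ln n}\quad(x>1).$$

Thus $\mu_q>1$ is the ratio $\mathbb E w^+/\mathbb E w^-$ at a node of out-degree $\Delta$, and $\mu_1=(\Delta+1)/2$.

**Theorem 1.** *There is an acyclic $\Delta$-network with $n$ nodes and in-degree at most 2 on which two seeds attain social utility $n-o(n)$, while each of the following has social utility at most $F(\mu_q^2)^{1+\delta}$:*

*(a) every single seed;*

*(b) the outcome of Greedy and of the Simple Game, which is a pure Nash equilibrium of the rumor-aware game;*

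*(c) every Nash equilibrium of the rumor-oblivious game.*

**Theorem 2.** *The price of anarchy is at most $n/F(\mu_1^2)^{1-\delta}$ in the rumor-aware game and at most $n/F(\mu_1^3)^{1-\delta}$ in the rumor-oblivious game.*

**Corollary 1.** *For every fixed $q>0$, both games have price of anarchy $n\exp(-\Theta(\sqrt{\ln n}))$. For $q=1$, the rumor-aware game has price of anarchy $n/F(\mu_1^2)^{1+o(1)}$.*

For example, when $\Delta=2$ and $q=1$, the coefficient of $\sqrt{\ln n}$ is $\sqrt{2\ln(9/5)}\approx1.084$.

### B. The Lower Bound

We describe the network with a parameter $N=\exp(o(\sqrt{\ln n}))$ and an exchangeable part called the lock. Theorem 1 needs only $N=1$. Larger values are used in Sec. V.

#### 1) Parameters

Write $\mu=\mu_q$. Choose rational constants $K$ and $\theta$ with

$$\frac{\mu^2}{\mu^2-1}<K<\frac{\mu}{\mu-1},\qquad \frac1\mu<\theta<\min\Big\{\frac1{K(\mu-1)},\ \mu\Big(1-\frac1K\Big)\Big\}.$$

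The conditions on $K$ make the second interval nonempty and give $\mu(1-1/K)<1$. Choose $\varepsilon\in(0,1)$ so small that

$$(1-\varepsilon)\mu\theta>1+\varepsilon\quad\text{and}\quad(1+\varepsilon)\theta<(1-\varepsilon)^2\mu(1-1/K).$$

Let $L$ be the least positive integer with $K^{L(L-1)/2}\ge n$, so that $L\sim\sqrt{2\ln n/\ln K}$. Set

$$\ell=L^3,\qquad D=\lceil\log_2n\rceil+2=O(L^2),\qquad Q=\lceil N^2L^8K^L\rceil,$$

$$h_j=N\lceil L^3K^j\rceil,\quad r_j=h_j-h_{j-1},\quad c_j=\lfloor\theta h_j\rfloor,\quad b_j=\lceil K^{L-j}\rceil.$$

Uniformly in $j$, we have $h_j/h_{j-1}\to K$ and $(D+L)/h_j\to0$. Hence, for $1\le j\le L$,

$$(\mu-1)c_j\le h_{j-1},\qquad (1+\varepsilon)(h_j+D+L)<(1-\varepsilon)\mu c_j,\tag{3}$$

$$(1+\varepsilon)(c_j+1)<(1-\varepsilon)^2\mu r_j,\qquad(1+\varepsilon)c_j<(1-\varepsilon)^2h_j.\tag{4}$$

Also $\ln Q\sim\sqrt{2\ln K\ln n}$. We take $K$ close enough to $\mu^2/(\mu^2-1)$ that

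$$Q\le F(\mu^2)^{1+\delta/2}.\tag{5}$$

Whenever this construction is analyzed, time is measured in *periods* of $\ell(\Delta+1-q(\Delta-1))/2$ steps.

#### 2) Gates

Certain nodes are *hubs*, and each hub has a set of *targets*. A hub $x$ is joined to its targets by a balanced binary out-tree with root $x$, whose leaves are the targets and whose other nodes are new. The *cell* of $x$ is this tree without the targets. Let $t^*(x)$ be the first time at which a node of the cell is active. It equals $t(x)$ unless another node of the cell is a seed.

**Definition 4 (Gate).** A gate has three hubs: an entrance $x$, a controller $y$ and an exit. It consists of a *lane* $v_0\to v_1\to\dots\to v_\ell$ of new nodes, an edge from $v_\ell$ to the exit, and $\Delta-1$ new out-neighbors for each of $v_0,\dots,v_{\ell-1}$. These out-neighbors are sinks, called *decoys*. The node $v_0$ is a target of $x$, and every decoy is a target of $y$. The *finish time* $f$ of the gate is one step after $t(v_\ell)$.

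By activating the decoys, the controller speeds up the lane without being able to enter it.

**Lemma 1.** *Every target is active within time $\varepsilon$ of its hub. With probability at least $1-1/n$ the realization is* good, *meaning that the following hold for all seed sets and all gates.*

*(G1) $f\le t(x)+(1+\varepsilon)\mu$.*

*(G2) $f\le\max\{t(x),t(y)\}+1+\varepsilon$.*

*(G3) If the lane has no seed, then $f\ge t^*(x)+1-\varepsilon$.*

*(G4) If the lane and the decoys have no seed, then $f\ge\min\{t^*(x)+(1-\varepsilon)\mu,\ t^*(y)\}$.*

*Proof.* See Appendix A. ∎

A *line* of length $h$ is a sequence of hubs numbered $0,\dots,h$, where gate $i$ leads from hub $i-1$ to hub $i$. It is *free-running* if each gate is controlled by its own entrance.

#### 3) The Network

Take a rooted tree with levels $1,\dots,L$ and exactly $P=\lfloor n/Q\rfloor$ leaves, all on level $L$, in which a vertex of level $j$ has at most $b_j$ children. It exists because $b_1\cdots b_{L-1}\ge n$.

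Replace each vertex of level $j$ by a *module*. A module has two distinguished hubs, its *fork* and its *junction*, and consists of the following lines.

| Line | Length | First hub | Last hub | Controller of gate $i$ |
|---|---|---|---|---|
| road | $r_j$ | the fork | the junction | hub $h_{j-1}+i$ of escort $e$, where $e\equiv i\pmod N$ |
| alarm | $c_j$ | the fork | new | its own entrance |
| chase | $c_j$ | a new rumor seed | the junction | hub $i$ of the alarm |
| escort $e$, for $e=1,\dots,N$ | $h_j$ | a new rumor seed | new | given below |

The road and the chase race to the junction. Fast escorts make the road fast. A cascade that reaches the fork too early makes the chase fast, through the alarm.

The modules are connected as follows.

- The forks of a module's children are targets of its junction.
- The fork of level 1 is a target of the last hub of the *lead-in*, a free-running line of length $h_0$ starting at a new hub $o$.
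- Each junction of level $L$ has one target, the first node of a directed path called a *tail*.
- Number the modules $1,2,\dots$ in order of non-increasing level. For $p\ge2$, gate $i$ of escort $e$ in module $p$ is controlled by hub $i$ of escort $e$ in module $\lfloor p/2\rfloor$, which is at least as long. In module 1 it is controlled by a hub $z_{e,i}$ of the lock.

The *lock* is a system of hubs and gates with $O(\ell Nh_L)$ nodes, no rumor seed and no incoming edge. For Theorem 1 we also add $k$ *traps*. A trap is a separate directed path with $W=LQ$ nodes, preceded by its own rumor seed.

There are at most $LP$ modules, each with $O(Nh_L)$ gates. A gate accounts for $O(\ell)$ nodes, including its share of the cells. Thus the number of nodes outside the tails is $O(PN^2L^7K^L)+O(LQ)=o(n)$. We divide the remaining nodes evenly among the tails so that the total is $n$. Each tail then has at most $2Q$ nodes.

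The *body* of a module consists of the lanes and hub cells of its road, alarm and chase, together with its tail if it has one. The lanes and cells of the lead-in form one more body, the parent of the body of level 1. All other nodes outside the trap components are *auxiliary*. Three properties follow from the construction.

- **(S1)** An edge leaving a body ends at a decoy or at the fork of a child. No edge leads from an auxiliary node into a body.
- **(S2)** At most $Q$ nodes are reachable from an auxiliary node. Indeed, such a node reaches at most one escort or the lock, together with the adjacent decoys.
- **(S3)** $U\le Q$. Indeed, nodes unreachable from $a_r$ occur only in the lock, the lead-in and the module of level 1.

#### 4) Analysis

**Lemma 2.** *In a good realization, suppose that the positive seeds are $o$ and some hubs of the lock, and that $t(z_{e,i})\le(1+\varepsilon)(i+1)$ for all $e,i$. Then every tail node is positive.*

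*Proof.* See Appendix B. ∎

**Definition 5 (Closed Channel).** *Channel $e$* consists of the lanes, decoys and hub cells of all escorts numbered $e$, together with the decoys of the road gates they control. It is *closed* if it contains no positive seed and $t^*(z_{e,i})\ge(1-\varepsilon)\mu i$ for all $i$.

Distinct channels are disjoint.

**Lemma 3.** *In a good realization, suppose that at least $(1-\varepsilon)N$ channels are closed and that $s$ positive seeds lie outside the traps. Then at most $3sQ$ nodes outside the traps are positive.*

*Proof.* See Appendix C. ∎

**The Proof of Theorem 1.** Take $N=1$, and let the lock be one hub $z$ with its cell, where $z_{1,i}=z$ for all $i$. The network is acyclic. Decoys and junctions have in-degree 2, and all other nodes have in-degree at most 1. By Lemma 2, $\gamma(\{o,z\})=n-o(n)$.

If no auxiliary node is a positive seed, then $t^*(z)=\infty$ and the channel is closed. Realizations that are not good contribute at most 1 to any expected number of nodes. Hence (2), (S2) and Lemma 3 give

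$$\gamma(\{u\})-\gamma(\emptyset)\le3Q+1<W\quad\text{for every $u$ outside the traps.}\tag{6}$$

A seed in a trap gains at most $W$. So every single seed has social utility at most $U+W$.

Now suppose that fewer than $k$ seeds have been placed, all at first nodes of traps. The traps are separate components, so by (6) the seeds of largest marginal gain are exactly the first nodes of the unused traps. Greedy and the Simple Game therefore select the $k$ first nodes. By the same observation no agent wishes to move. The social utility is $U+kW$.

In the rumor-oblivious game, the other agents always leave some trap unused. An agent can thus secure $W/k$ by choosing the first node of a random trap. An auxiliary seed yields at most $Q<W/k$, so no equilibrium uses one with positive probability. The channel is then closed, and a seed in a body yields at most $3kQ+1<W/k$ by Lemma 3. Every equilibrium therefore uses only traps and has social utility at most $U+kW$.

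Finally, $U+kW\le(kL+1)Q\le F(\mu^2)^{1+\delta}$ by (S3) and (5). ∎

### C. The Upper Bound

We return to an arbitrary $\Delta$-network and measure time in steps. Let $\mathrm{dis}$ be the unweighted directed distance, and let $\rho(v)=\mathrm{dis}(a_r,v)$. A node with $t(v)<\rho(v)$ is positive. For a constant $\nu>\mu_1$, define

$$\varphi(x)=\min\big\{\Delta x,\ \max\{\nu x,\ln^2n\}\big\},\qquad\varphi(\infty)=\infty.$$

This function is nondecreasing and satisfies $\varphi(x)\ge x$.

**Lemma 4.** *With probability at least $1-1/n$, the realization satisfies $t(v)\le\varphi(\mathrm{dis}(s,v))$ for all seed sets, every seed $s$ of any cascade, and every node $v$.*

*Proof.* See Appendix D. ∎

Write $\varphi^j$ for the $j$-th iterate of $\varphi$. For $j\in\{1,2\}$, put

$$B_j(u)=\{v:\varphi^j(\mathrm{dis}(u,v))<\rho(v)\},\qquad M_j=\max_{u\notin a_r}|B_j(u)|.$$

By Lemma 4, a seed $u$ protects $B_1(u)$ whatever the other seeds are:

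$$\gamma(X)\ge|B_1(u)|/2\quad\text{whenever }u\in X.\tag{7}$$

The next lemma says that if all these sets are small, cooperation cannot protect much of the network.

**Lemma 5.** *Let $j\in\{1,2\}$, and let $\nu$ be sufficiently close to $\mu_1$ in terms of $\Delta$ and $\delta$. Then either $M_j\ge F(\mu_1^{j+1})^{1-\delta}$, or $\gamma(X)\le U+1+|X|\,n^{1-\delta}$ for every seed set $X$.*

*Proof.* See Appendix E. ∎

**The Proof of Theorem 2.** Let $S$ be an equilibrium, and let $S(i,u)$ be the profile in which agent $i$ moves to $u$. In the rumor-aware game, a move changes the agent's utility and $\gamma$ by the same amount. Hence $\gamma(S)\ge\gamma(S(i,u))$ for every $u$, and (7) gives $\gamma(S)\ge M_1/2$.

For the rumor-oblivious game, fix a pure profile $A$, a realization as in Lemma 4, and $v\in B_2(u)$. Under $A(i,u)$ we have $t(v)\le\varphi(\mathrm{dis}(u,v))<\rho(v)$, so $v$ is positive. If it does not join the cascade of agent $i$, then another agent has a seed $s$ with $\mathrm{dis}(s,v)\le\varphi(\mathrm{dis}(u,v))$. In that case $v$ is also positive under $A$, where $t(v)\le\varphi^2(\mathrm{dis}(u,v))<\rho(v)$. Taking expectations gives

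$$\sigma_i(S(i,u))+\gamma(S)\ge|B_2(u)|/2.$$

Since $\sigma_i(S(i,u))\le\sigma_i(S)\le\gamma(S)$, we get $\gamma(S)\ge M_2/4$.

Take $j=1$ for the first game and $j=2$ for the second. By (2), and Lemma 5 applied with $\delta/2$, the ratio of the optimum to $\gamma(S)$ is at most

$$\max\Big\{\frac{4n}{F(\mu_1^{j+1})^{1-\delta/2}},\ 2+kn^{1-\delta/2}\Big\}\le\frac n{F(\mu_1^{j+1})^{1-\delta}}.\qquad∎$$

## V. Discussions on Centralized Rumor Blocking

Suppose that a single authority chooses $k\le|V\setminus a_r|$ seeds to maximize $\gamma$, where $k$ is now part of the input. For $q=0$, submodularity gives a constant-factor approximation [1]. For $q=1$, the two parts of the next theorem match, at the same ratio as the price of anarchy.

**Theorem 3.** *On $\Delta$-networks, for fixed $q\in(0,1]$ and large $n$:*

*(a) some polynomial-time algorithm has approximation ratio $n/F(\mu_1^2)^{1-\delta}$;*

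*(b) no deterministic polynomial-time algorithm has ratio $n/F(\mu_q^2)^{1+\delta}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

We use the hardness of Label Cover. An instance is a bipartite graph with a set of allowed label pairs on each edge. For every $\eta>0$, there is a constant alphabet for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges. This holds for graphs that are regular on each side [11]–[13].

We may assume that the graph is $d$-regular, with $d$ larger than any given constant. To see this, copy each vertex as many times as the opposite side has vertices, and join all copies of adjacent vertices. Every degree becomes the original number of edges. The optimal fraction is unchanged, as one sees by picking a random copy of each vertex.

*Proof of Theorem 3.* (a) Find a node $u$ maximizing $|B_1(u)|$ by breadth-first search, and add any $k-1$ other nodes outside $a_r$. By (2) and (7), the social utility is at least $\max\{U,k,M_1/2\}$. Lemma 5 with $\delta/2$ bounds the ratio by $\max\{2n/F(\mu_1^2)^{1-\delta/2},\ 2+n^{1-\delta/2}\}$, which suffices.

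(b) Take $\varepsilon$ from Sec. IV-B. Choose an integer $s$, then $\eta$, and then a lower bound on $d$, so that $4/d+4/s+s^2\eta\le\varepsilon$. Let the Label Cover instance have $k-1$ vertices and edges $1,\dots,N$. Then $kd\le4N$.

Build the network of Sec. IV-B with $n=2^{\lceil\log_2N\rceil^3}$, without traps, and with the following lock.

- There is a hub, called a *key*, for each vertex and each label.
- For each edge $e$ and each allowed pair, there is a line of length $h_L$. It starts at the first key of the pair, and all its gates are controlled by the second key.
- The new hub $z_{e,i}$ is a target of hub $i$ of every line of $e$.

This lock has $O(\ell Nh_L)$ nodes, and $N=\exp(o(\sqrt{\ln n}))$, as required.

*Satisfiable instances.* Seed $o$ and the keys of a satisfying labeling. In a good realization, (G2) shows that each edge has a line whose hub $i$ is active by time $(1+\varepsilon)i$ for all $i$. Lemma 2 applies, so the optimum is $n-o(n)$.

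*Seed sets of large utility.* Consider any set $X$ of at most $k$ seeds. Call a key *chosen* if its cell meets $X$. Call an edge $e$ *covered* if both keys of one of its allowed pairs are chosen. Call it *touched* if $X$ meets channel $e$, the cell of some $z_{e,i}$, or a lane, decoy or non-key cell of a line of $e$.

Suppose that $e$ is neither covered nor touched, and fix a good realization. Each line of $e$ has an unchosen key, for which $t^*=\infty$. If this is the first key, the line is never activated, by (G3). If it is the second, hub $i$ is activated no earlier than $(1-\varepsilon)\mu i$, by (G4). So channel $e$ is closed. By (2), (S3) and Lemma 3,

$$\gamma(X)>5kQ\ \Longrightarrow\ \text{more than $\varepsilon N$ edges are covered or touched.}\tag{8}$$

*Instances of value at most $\eta$.* Here the conclusion of (8) is impossible, by the standard decoding argument. Each seed touches at most one edge, so at most $k\le4N/d$ edges are touched. At most $k/s$ vertices have more than $s$ chosen keys, and they meet at most $4N/s$ edges. Giving each vertex a random chosen label satisfies every other covered edge with probability at least $1/s^2$, so there are at most $s^2\eta N$ such edges. The total is at most $\varepsilon N$.

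On a satisfiable instance, an algorithm with the ratio in (b) returns a set with $\gamma(X)\ge(1-o(1))F(\mu_q^2)^{1+\delta}$. By (5), this exceeds $5kQ$. Counting the covered or touched edges therefore distinguishes the two kinds of instance in time $2^{O(\log^3N)}$. ∎

## VI. Conclusion and Future Work

The factor 2 of [1] does not survive any fixed positive probability of seeing that a neighbor is active. On directed networks of bounded out-degree with unit propagation probabilities, it becomes $n\exp(-\Theta(\sqrt{\ln n}))$.

We determined the leading constant only for $q=1$, in the rumor-aware game and the centralized problem. It remains open for $q<1$ and for the rumor-oblivious game. Our upper bounds do not cover general propagation probabilities. The construction uses directed edges and many rumor seeds, so undirected networks and rumors with few seeds may admit better guarantees.

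## Appendix: Proofs

### A. Proof of Lemma 1

By (1), each target is active within $2D$ steps of its hub. Since $D=o(\ell)$, the time taken by $2D+1$ steps is at most $\varepsilon/2$ periods.

The pairs $(w^-,w^+)$ on the $\ell$ edges $(v_i,v_{i+1})$ of a lane are independent, with entries in $[1,\Delta]$. The sums of $w^-$ and of $w^+$ have means of $1$ and $\mu$ periods, respectively. By Hoeffding's inequality, both are within a factor $1\pm\varepsilon/2$ of their means, except with probability $\exp(-\Omega(L^3))$. There are at most $n=\exp(O(L^2))$ lanes, so this holds for all of them with probability at least $1-1/n$. Fix such a realization.

(G1) follows by summing (1) along the lane.

For (G2), let $T$ be the step that comes $2D$ steps after $\max\{t(x),t(y)\}$. By then $v_0$ and all decoys are active. From then on, $v_i$ discards every visible decoy it reads. Counting in steps, $t(v_{i+1})\le\max\{T,t(v_i)\}+w^-(v_i,v_{i+1})$, and induction gives (G2).

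For (G3), $v_0$ can be activated only from the cell of $x$. The node $v_{i+1}$ can be activated only by $v_i$, which must first contact every invisible entry before it. The lane therefore takes at least $\sum w^-$ steps.

For (G4), suppose $f<t^*(y)$. The cell of $y$ is then inactive until the gate finishes. During that time a decoy of $v_i$ can be activated only by $v_i$, so it is inactive when $v_i$ reads it. Nothing is discarded, and the lane takes exactly $\sum w^+$ steps. ∎

### B. Proof of Lemma 2

By (G2) and induction on $p$ and $i$, hub $i$ of every escort in module $p$ is active by time

$$(1+\varepsilon)(i+\lfloor\log_2p\rfloor+2)\le(1+\varepsilon)(i+D).\tag{9}$$

We prove by induction on $j$ that every fork of level $j$ is positive, with an activation time $\tau$ satisfying

$$(1-\varepsilon)h_{j-1}\le\tau\le(1+\varepsilon)(h_{j-1}+D+j).\tag{10}$$

For $j=1$, apply (G2) and (G3) to the lead-in. Now suppose that the claim holds for a module of level $j$.

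By (G2), (9) and (10), gate $i$ of the road finishes by time $(1+\varepsilon)(h_{j-1}+i+D+j)$. Together with (G3), this shows that the road finishes between $(1-\varepsilon)h_j$ and $(1+\varepsilon)(h_j+D+j)$.

By (G3), hub $i\le c_j$ of the alarm is activated no earlier than $(1-\varepsilon)(h_{j-1}+i)$. By the first inequality in (3), this is at least $(1-\varepsilon)\mu i$. Induction using (G4) now shows that gate $i$ of the chase finishes no earlier than $(1-\varepsilon)\mu i$.

By the second inequality in (3), the road finishes strictly before the chase. The junction is therefore positive. Its targets become positive within a further time $\varepsilon$, which gives (10) on level $j+1$. On level $L$, the positive cascade takes the tail. ∎

### C. Proof of Lemma 3

By (G4) and induction on the module number and on $i$, hub $i$ of every escort in a closed channel has $t^*\ge(1-\varepsilon)\mu i$.

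Call a body *seeded* if it contains a positive seed. We first show that the junction of an unseeded module is rumor-active. Let the module have level $j$, and let $\tau\le\infty$ be the activation time of its fork.

*The road.* Put $\tau'=\min\{\tau,(1-\varepsilon)\mu h_{j-1}\}$. Let $s_i\le i$ count those of the first $i$ road gates that are controlled from closed channels. Then gate $i$ finishes no earlier than $\tau'+(1-\varepsilon)\mu s_i$. This follows by induction. At a gate with a closed channel we use (G4), since its controller has $t^*\ge(1-\varepsilon)\mu(h_{j-1}+i)$. At the other gates we use (G3).

Since $N$ divides $r_j$, we have $s_{r_j}\ge(1-\varepsilon)r_j$. So the road finishes no earlier than

$$\min\{\tau+(1-\varepsilon)^2\mu r_j,\ (1-\varepsilon)^2\mu h_j\}.\tag{11}$$

*The chase.* By (G2), hub $i$ of the alarm is active by time $\tau+(1+\varepsilon)i$. By (G2) again, gate $i$ of the chase finishes by time $\tau+(1+\varepsilon)(i+1)$. Using also (G1), the chase finishes by time

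$$\min\{\tau+(1+\varepsilon)(c_j+1),\ (1+\varepsilon)\mu c_j\}.\tag{12}$$

By (4), the quantity (12) is strictly smaller than (11). The chase contains no positive seed, so it carries the rumor. Thus the junction, its cell and its tail, if any, are rumor-active.

*Counting.* By (S2), each auxiliary seed accounts for at most $Q$ positive nodes. An unseeded lead-in is never activated. By (S1) and the preceding argument, every remaining positive node outside the traps is of one of three kinds:

1. a node of a seeded body;
2. a node of an unseeded child of a seeded body, outside that child's junction cell and tail;
3. a decoy adjacent to a node of the first two kinds.

A seeded body of level $j$, where the lead-in has level 0, accounts for at most $2Q$ tail nodes. The number of other nodes it accounts for is

$$O(\ell h_j+b_j+b_j\ell h_{j+1})=O(NL^6K^L),$$

which is at most $Q$. Each seed therefore accounts for at most $3Q$ nodes. ∎

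### D. Proof of Lemma 4

For each ordered pair of nodes at a finite distance $x$, fix a shortest path. The weights $w^+$ on it are independent, lie in $[1,\Delta]$ and have means at most $\mu_1$. Their sum is always at most $\Delta x$, which equals $\varphi(x)$ when $\Delta x\le\ln^2n$.

Otherwise, by Hoeffding's inequality, the sum exceeds $\nu x$ with probability at most $\exp(-2(\nu-\mu_1)^2x/\Delta^2)=\exp(-\Omega(\ln^2n))$. A union bound over the $n^2$ pairs and (1) complete the proof. ∎

### E. Proof of Lemma 5

Put $\Lambda=-\ln(1-\mu_1^{-(j+1)})$, $M=M_j\ge1$ and $m=\ln M$. Assume that the first alternative fails, so that $m<(1-\delta)\sqrt{2\Lambda\ln n}$. Define

$$\kappa_0=\frac1{1-\Delta^{-(j+1)}},\qquad\kappa=\frac1{1-\nu^{-(j+1)}},\qquad H=\lceil\ln^3n\rceil.$$

For $\nu$ close to $\mu_1$, we can fix a constant $\beta$ with $(1-\delta)\Lambda<\ln\beta<\ln\kappa$.

Fix $X$ and a realization as in Lemma 4. Give each positive node outside $X$ a parent, namely a positive node that activated it. This partitions the positive nodes into $|X|$ rooted trees. By (2), it suffices to show that each tree has at most $n^{1-\delta}$ nodes, since the remaining realizations contribute at most 1. Fix a tree, and let $n_h$ be its number of nodes at depth $h$.

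*Step 1: growth within one scale.* Let $v$ have depth $y$, and let $u$ be its ancestor at depth $h\le y$. Then $\mathrm{dis}(u,v)\le y-h$ and $y\le t(v)\le\varphi(\rho(v))$. If $v\notin B_j(u)$, then $\rho(v)\le\varphi^j(y-h)$, and so

$$y\le\varphi^{j+1}(y-h)\le\min\big\{\Delta^{j+1}(y-h),\ \max\{\nu^{j+1}(y-h),\ \nu^j\ln^2n\}\big\}.$$

This is impossible if $y<\kappa_0h$. It is also impossible if $h\ge H$ and $y<\kappa h$. Summing over the nodes $u$ of depth $h$ gives

$$\sum_{h\le y<\kappa_0h}n_y\le Mn_h\quad(h\ge1),\qquad\sum_{h\le y<\kappa h}n_y\le Mn_h\quad(h\ge H).\tag{13}$$

*Step 2: small depths.* Let $Z(h)=\sum_{y\le h}n_y$. For every $h$ above a constant, there is an integer $h'\in[\sqrt{\kappa_0}\,h,\kappa_0h)$, and (13) gives $Z(h')\le MZ(h)$. At constant depth $Z=O(1)$, because the out-degree is bounded. After $O(\ln H)$ iterations we obtain $\ln Z(H)=O((m+1)\ln H)$.

*Step 3: large depths.* Let $y_0=H$, and let $y_{i+1}$ minimize $n_y$ over the integers in $[\beta y_i,\kappa y_i)$. Since $y_i\ge\beta^iH$ and $H$ is large, this interval contains at least $\beta^i$ integers. By (13), $n_{y_{i+1}}\le M\beta^{-i}n_{y_i}$, and hence

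$$n_{y_i}\le Z(H)\,M^i\beta^{-i(i-1)/2}.$$

By (13) again, the depths in $[y_i,y_{i+1})$ contain at most $Mn_{y_i}$ nodes. With $a=\ln\beta$, completing the square gives

$$\sum_{i\ge0}M^i\beta^{-i(i-1)/2}=\exp\Big(\frac{(m+a/2)^2}{2a}\Big)\sum_{i\ge0}\exp\Big(-\frac a2\Big(i-\frac ma-\frac12\Big)^2\Big).$$

The last sum is bounded by a constant depending only on $a$. The logarithm of the size of the tree is therefore at most

$$\frac{m^2}{2a}+O((m+1)\ln H)\le(1-\delta)\frac{(1-\delta)\Lambda}{a}\ln n+o(\ln n).$$

Since $(1-\delta)\Lambda<a$, this is at most $(1-\delta)\ln n$ for large $n$. ∎
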